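# Information Capacity of Dropout Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous dropout makes the mutual information (MI) between the input and a hidden representation of a ReLU network finite, so that an information plane can be drawn. We ask how wide this plane is: how large can the MI become when the weights are arbitrary? For layer widths $n_0,\dots,n_L$, smallest width $k$, and Gaussian dropout of variance $\sigma^2$, we bound it by
$$k\sum_{\ell=1}^{L}\log\frac{n_\ell}{k}+k\log\frac1\sigma$$
plus an explicit remainder. A matching lower bound, with the same leading constant, holds whenever the intermediate layers have at least $2k$ neurons. In particular, the capacity of a single dropout neuron is, to leading order, the logarithm of the number of paths leading to it, although the network can have exponentially more linear regions. The main tool is a bound on the number of joint orders of magnitude of polynomials on a product of Boolean cubes. It holds for all real coefficients.

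## 1 Introduction

Information plane (IP) analysis follows a hidden representation $Z$ through training by recording its MI with the input $X$ and with the target (Shwartz-Ziv and Tishby, 2017). For deterministic networks and continuous inputs, $I(X;Z)$ is typically infinite (Amjad and Geiger, 2019). Adilova et al. (2023) showed that continuous dropout removes this obstacle: every ReLU network has finite $I(X;Z)$ if the input has a bounded density and bounded support.

Their argument treats one network at a time, and its constants depend on the smallest nonzero slope of that network. The noise alone imposes no limit, since multiplicative noise blurs the leading digits of an activation but preserves its order of magnitude. A neuron that uses $M$ well-separated magnitudes equally often therefore transmits about $\log M$ nats, for any $M$. A norm constraint on the weights imposes no limit either, because rescaling a ReLU network leaves this MI unchanged. Any limit has to come from the architecture.

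This leads to two questions: i) How much information can a given architecture send through a dropout layer? ii) Can it convert its exponentially many linear regions into as many distinguishable magnitudes?

Our contributions are as follows. We answer the first question with upper and lower bounds that agree in their leading term for wide networks, and up to an absolute factor for all sufficiently deep ones of width at least four. The answer to the second question is negative. With high-dimensional input, a layer of width $W$ can add order $W$ nats to the entropy of the activation pattern, but it adds only about $\log W$ nats to the capacity of a dropout neuron above it. More generally, the narrowest layer limits the contribution of every other layer, *including the layers that precede it*. We also prove an upper bound for quantized inputs that holds for every input distribution.

## 2 Bounds on Mutual Information for Neural Networks

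We write $H$ for entropy, $h$ for differential entropy, and $\log$ for the natural logarithm. We put $\binom{m}{\le k}=\sum_{j\le k}\binom mj$.

A network with widths $n=n_0,n_1,\dots,n_L=N$, where $L\ge1$, is given by
$$f_0(x)=x,\qquad f_\ell(x)=\mathrm{ReLU}\big(A_\ell(f_{\ell-1}(x))\big),\qquad f=f_L,$$
with arbitrary affine maps $A_\ell:\mathbb R^{n_{\ell-1}}\to\mathbb R^{n_\ell}$. The *activation pattern* $s_\ell(x)\in\{0,1\}^{n_\ell}$ marks the positive entries of $f_\ell(x)$. The representation is the element-wise product $Z=f(X)\circ D$, where $D\sim\mathcal N(\mathbf 1,\sigma^2I)$ is independent of $X$ and $0<\sigma\le1$. For a given input distribution, the *capacity* of the architecture is
$$C=\sup_{A_1,\dots,A_L}I(X;Z).$$

The closest results on dropout concern finiteness. Adilova et al. (2023, Th. 3.3 and Prop. 3.5) treat ReLU networks, and Adilova et al. (2026) treat analytic activations. Neither work considers the supremum over the weights. Foggo and Yu (2020) study this supremum for *additive* Gaussian noise under a norm constraint, and they name dropout among their topics for future work. The narrowest layer also governs their formulas, but depth and the other widths do not enter them.

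Depth does enter the number of linear regions. Folding constructions produce exponentially many regions (Montúfar et al., 2014), and hyperplane arrangements give upper bounds (Serra et al., 2018). In those bounds, a narrow layer restricts only itself and the layers after it. They do not improve the count for earlier layers when the dropout layer is narrow.

We count magnitudes instead of regions. A lemma of Goemans (see Radzik, 1998) implies that the subset sums of $m$ real numbers occupy $O(m\log m)$ dyadic scales. Esfandiari and Hajiaghayi (2026, Lemma 26) bound the number of joint scales of several affine forms on a Boolean cube by counting subset sums. We need a version for polynomials on a product of cubes. Its form is inspired by the dimension bound of Rónyai, Babai and Ganapathy (2001) for zero patterns.

## 3 Capacity of Dropout Networks

The results are expressed through the quantities
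$$k=\min_{0\le\ell\le L}n_\ell,\qquad F=k\sum_{\ell=1}^L\log\frac{n_\ell}{k}+k\log\frac1\sigma,\qquad \Lambda(P)=\log_2\Big(P\prod_{\ell=0}^L(n_\ell+1)\Big).$$
We first show that no choice of weights can exceed $F$ by much, and then construct weights that come close to it.

### 3.1 Upper Bounds

We begin with the assumptions of Adilova et al. (2023, Prop. 3.5), with the support of $X$ rescaled to the unit cube.

**Theorem 3.1.** *Let $X$ take values in $[0,1]^n$ and have a density bounded by $P$. Then*
$$C\le F+kL+3k\log\big(70k\Lambda(P)\big).$$

The proof is in Appendix A.3. For fixed $k$, the input dimension and the density bound enter only through a double logarithm.

Real inputs such as images are quantized and have no density. For them, no assumption on the distribution is needed.

**Theorem 3.2.** *Let $X$ have any distribution on $\{0,\dots,2^b-1\}^n$, where $b\ge1$. Then*
$$C\le F+k\log\frac{enb}{k}+kL+3k\log\big(70k\Lambda(b)\big).$$

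Thus the $nb$ input bits count as one more layer of width $nb$. The proof is in Appendix A.4. By the data processing inequality, both theorems also apply to every later layer computed from $Z$.

### 3.2 Lower Bound

**Theorem 3.3.** *Let $X$ be as in Theorem 3.1. Let $m\le\min(n,N)$ be a positive integer with $2m\le n_\ell$ for $0<\ell<L$. Put $q_\ell=\lfloor n_\ell/(2m)\rfloor$ for $0<\ell<L$, and $q_L=\lfloor N/m\rfloor$. Then*
$$C\ge m\sum_{\ell=1}^L\log q_\ell+m\log\frac1{28\sigma}-\log P.$$

The construction (Appendix A.5) adapts the folding idea. Each layer reads one digit from each of $m$ input coordinates and stores it in the exponent of an activation, where the noise does little harm. Combining the two bounds gives our main result.

**Corollary 3.4.** *Let $X$ be as in Theorem 3.1.*

*(a) If $n_\ell\ge2k$ for $0<\ell<L$, then*
$$-kL\log4-k\log14-\log P\;\le\;C-F\;\le\;kL+3k\log\big(70k\Lambda(P)\big).$$

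*(b) If $X$ is uniform, $k\ge4$, and $L\ge10+\log(k\Lambda(1))$, then, with no further condition on the widths,*
$$\tfrac1{35}(F+kL)\le C\le4(F+kL).$$

The proof is in Appendix A.6. The choice of activation matters, since finite MI for every network does not imply finite capacity.

**Example 3.5.** Let $X$ be uniform on $[0,1]$ and consider one softplus neuron, $f(x)=\log(1+e^{-wx})$ with $w>0$. With $y=e^{-wx}\le1$, we have
$$|(\log f)'(x)|=\frac{wy}{(1+y)\log(1+y)}\ge\frac w2.$$
Hence $\log f(X)$, and therefore also $\log|Z|$, has density at most $2/w$. Appendix A.5 shows that $h(\log|D|)\le\log(14\sigma)$. It follows that $I(X;Z)\ge\log(w/(28\sigma))$, which is unbounded in $w$.

## 4 Counting Magnitudes under Continuous Dropout

Let $u_1,\dots,u_d$ be functions with values in a normed space. Their *magnitude patterns* on a set $S$ are the vectors
$$\big(\lfloor\log_2\|u_1(s)\|\rfloor,\dots,\lfloor\log_2\|u_d(s)\|\rfloor\big),$$
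taken over the points $s\in S$ at which none of the functions vanishes.

A function on $\Omega=\{0,1\}^{m_1}\times\dots\times\{0,1\}^{m_r}$ has *block degree at most $j$* if it is a linear combination of monomials that each contain at most $j$ variables from every factor. The coefficients may be vectors. If the activation patterns of a network are treated as free variables, the coefficients of its affine pieces have block degree at most one.

**Theorem 4.1.** *Let $k\ge1$ and $\Delta=\prod_{\ell=1}^r\binom{m_\ell}{\le k}$. Any $d\le k$ functions on $\Omega$ of block degree at most one, with values in a real normed space, have at most*
$$\Delta\,\big(16\log_2(2\Delta)\big)^k$$
*magnitude patterns.*

For $r=k=1$, this has the order of Goemans' bound. The general case cannot be obtained by regarding the $p=\prod_\ell(m_\ell+1)$ monomials as free Boolean variables and applying a bound for affine forms. Indeed, $k$ affine forms in $p$ variables can have $\lfloor p/k\rfloor^k$ patterns, so that route divides by $k^k$ only once. Theorem 4.1 divides by about $k!$ in every block. This is what produces $\log(n_\ell/k)$, rather than $\log n_\ell$, in every layer.

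The difficulty is that cancellation can create magnitudes far below those of the individual monomials. The proof (Appendix A.1) shows that splitting a set according to the magnitude of one function costs one degree in the dimension of the polynomials on that set, and a logarithmic factor.

The next result turns such counts into a bound on MI. It needs the magnitudes of only $k$ neurons at a time, however wide the dropout layer is.

**Proposition 4.2.** *Let $1\le k\le N$, and let $V$ take values in a subset $\mathcal V$ of an affine subspace of $\mathbb R^N$ of dimension at most $k$. Suppose that every set of at most $k$ coordinates has at most $M$ magnitude patterns on $\mathcal V$, where $M\ge1$. If $D$ is independent of $V$, then*
$$I\big(V;\mathrm{ReLU}(V)\circ D\big)\le\log M+\log\binom{2N}{k}+k\log\frac{8\sqrt k}{\sigma}+\frac32.$$

The proof (Appendix A.2) combines the usual mixture bound from universal coding (cf. Clarke and Barron, 1990) with the Cauchy–Binet formula.

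## 5 The Information Plane of Dropout Networks

In this section $X$ is uniform and $\Lambda=\Lambda(1)$. Every training trajectory lies in the strip $0\le I(X;Z)\le C$, and no narrower strip contains all networks of the given architecture.

First consider a single dropout neuron above layers of width at least two. Corollary 3.4(a) gives
$$C=\log\frac{n_1n_2\cdots n_{L-1}}{\sigma}+O(L+\log\Lambda).$$
The product in the numerator counts the paths from an input coordinate to the neuron. For comparison, suppose that these layers have width $W\le n$. Iterating the tent map in $\lfloor W/2\rfloor$ coordinates yields $2^{\lfloor W/2\rfloor(L-1)}$ equally likely activation patterns. An argument that pays for the entropy of the pattern therefore cannot get below order $WL$, whereas at fixed $\sigma$ the capacity is about $(L-1)\log W$.

Next let $L\ge2$, let all intermediate widths equal $W$, and let $N\le\min(n,W/2)$. If $n$ is at most polynomial in $W$, then
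$$C=N(L-1)\log\frac WN+N\log\frac1\sigma+O\big(N(L+\log N+\log\log W)\big).$$
The remainder is of smaller order whenever $W/N\to\infty$ and $\log N=o(L\log(W/N))$. This covers $N=W^{o(1)}$ at every depth, and every $N=o(W)$ at depth $L\ge\log W$.

The extremal networks use a very large dynamic range. This is unavoidable when the dropout layer is the narrowest one.

**Proposition 5.1.** *Let $k=N$, and let all weights and biases be integer multiples of $2^{-w}$ of modulus at most $2^w$, where $w\in\mathbb N$. Then*
$$I(X;Z)\le N\log\frac{2wL+\Lambda+1}{\sigma}+3N\log(70N\Lambda).$$

At fixed precision, depth thus enters only logarithmically (proof in Appendix A.7). A bound on the norm of the parameters leaves the capacity unchanged, while a bound on their precision can reduce it greatly.

## 6 Discussion

We determined, to leading order, how much information a ReLU architecture can send through Gaussian dropout. Each layer contributes about $k\log(n_\ell/k)$ nats, and the noise level contributes $k\log(1/\sigma)$. The first contribution is carried by zeros and orders of magnitude. Activations that are almost identical in Euclidean distance can therefore carry much information, which should be kept in mind when compression in the IP is read geometrically.

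Our bounds leave two cases unsettled. For shallow networks with nearly equal widths, the remainder can exceed the leading term. If an intermediate layer has fewer than $2k$ neurons, we obtain the order of the capacity under the conditions of Corollary 3.4(b), but not its leading constant. We also make no claim about how much of the capacity is used in training.

## A Appendix

We use the following standard facts.

**(F1)** For affine functions $a_1,\dots,a_m$ on $\mathbb R^d$, the vector $(\mathbf 1[a_i(y)>0])_i$ takes at most $\binom m{\le d}$ values. This is the bound on the number of cells of a hyperplane arrangement (Matoušek, 2002, Ch. 6), applied to $a_i-\varepsilon$ for small $\varepsilon>0$. Moreover, $\binom m{\le d}\le(m+1)^d$, and $\binom m{\le d}\le(em/d)^d$ if $m\ge d\ge1$.

**(F2)** For every probability measure $\bar\nu$, we have $I(V;Z)\le\mathbb E\,KL(p_{Z|V}\|\bar\nu)$. The divergence is convex in its second argument. MI is lower semicontinuous under weak convergence of the joint law. See Polyanskiy and Wu (2025).

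### A.1 Proof of Theorem 4.1

For $0\le j\le k$, let $\phi_j(s)$ be the vector of all multilinear monomials of block degree at most $j$, evaluated at $s$. Its entries are $0$ or $1$, one of them is the constant $1$, and $\|\phi_j(s)\|_2\le\sqrt\Delta$. For $S\subseteq\Omega$, define
$$\rho_j(S)=\dim\operatorname{span}\{\phi_j(s):s\in S\}\le\Delta.$$
Let $u$ have block degree at most one, and put $S_t=\{s\in S:2^t\le\|u(s)\|<2^{t+1}\}$. We claim that, for $1\le j\le k$,
$$\sum_{t\in\mathbb Z}\rho_{j-1}(S_t)\le16\log_2(2\Delta)\,\rho_j(S).\tag{1}$$

The claim implies that any $j\le k$ functions of block degree at most one have at most $(16\log_2(2\Delta))^j\rho_j(S)$ patterns on $S$. For $j=0$ this is clear. For the induction step, split $S$ by the magnitude of the first function, apply the hypothesis to the remaining functions on each $S_t$, and sum using (1). Taking $S=\Omega$ gives the theorem. It remains to prove (1) for nonempty $S$.

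*Step 1: interpolation within one scale.* For every nonempty $S_t$, we find a subset $E_t$ with $|E_t|>\rho_{j-1}(S_t)/2$ and real functions $q_s$, $s\in E_t$, of block degree at most $j-1$ such that
$$q_s(s')=\mathbf 1[s=s']\quad\text{for }s'\in E_t,\qquad |q_s|\le\Delta\quad\text{on }\Omega.\tag{2}$$

Put $p=\rho_{j-1}(S_t)$. Let $\mathrm{vol}_i$ be the largest volume of a parallelepiped spanned by $i$ of the vectors $\phi_{j-1}(s)$, $s\in S_t$, with $\mathrm{vol}_0=1$. Gram determinants of integer vectors are integers, so Hadamard's inequality gives $1\le\mathrm{vol}_i\le\Delta^{i/2}$ for $i\le p$.

Let $i_0=\lfloor p/2\rfloor$. The ratios $\mathrm{vol}_i/\mathrm{vol}_{i-1}$ with $i_0<i\le p$ have product at least $\Delta^{-i_0/2}$, and there are at least $\max(i_0,1)$ of them. Hence some $i>p/2$ satisfies $\mathrm{vol}_i/\mathrm{vol}_{i-1}\ge\Delta^{-1/2}$.

Let $E_t$ be a set of $i$ points attaining $\mathrm{vol}_i$. Each of its vectors has distance at least $\mathrm{vol}_i/\mathrm{vol}_{i-1}$ from the span of the others. The dual basis vectors $w_s$ therefore have norm at most $\sqrt\Delta$, and $q_s=\langle w_s,\phi_{j-1}(\cdot)\rangle$ satisfies (2).

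*Step 2: a small integer relation.* Put $\rho=\rho_j(S)$. We use the pigeonhole argument of Siegel's lemma to show that every set $E\subseteq S$ of $2\rho$ points admits integers $z_s$, not all zero, with
$$\sum_{s\in E}z_s\phi_j(s)=0,\qquad |z_s|\le2\rho.\tag{3}$$
Choose $\rho$ coordinates that determine the vectors in the span of $\phi_j(S)$. A combination with coefficients in $\{0,\dots,2\rho\}$ has each of these coordinates in $\{0,\dots,4\rho^2\}$. Since $(2\rho+1)^{2\rho}>(4\rho^2+1)^\rho$, two such combinations coincide. Their difference gives (3).

*Step 3: separated scales admit no such relation.* Let $\Gamma=\lceil3\log_2(2\Delta)\rceil\le4\log_2(2\Delta)$. Suppose that the sets $E_t$, with $t$ in one residue class modulo $\Gamma$, together contain $2\rho$ points. Take a relation (3) on these points. Let $t$ be the largest scale with a nonzero coefficient, and pick $s^*\in E_t$ with $z_{s^*}\ne0$.

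The product $q_{s^*}u$ has block degree at most $j$, so it is a linear function of $\phi_j$. Thus
$$\sum_s z_s\,q_{s^*}(s)\,u(s)=0.$$
By (2), the only term that remains at scale $t$ is $z_{s^*}u(s^*)$, which has norm at least $2^t$. All other nonzero terms have scale at most $t-\Gamma$. Their total norm is less than
$$2\rho\cdot2\rho\cdot\Delta\cdot2^{t-\Gamma+1}\le8\Delta^3\,2^{t-\Gamma}\le2^t,$$
a contradiction.

Each residue class therefore contributes fewer than $2\rho$ points. Hence $\sum_t\rho_{j-1}(S_t)\le2\sum_t|E_t|\le4\rho\Gamma$, which proves (1). ∎

### A.2 Proof of Proposition 4.2

We may assume that the affine subspace $\mathcal A$ has dimension exactly $k$. Let $\nu_v$ be the law of $\mathrm{ReLU}(v)\circ D$.

*Step 1: a prior on $\mathcal A$.* For $v\in\mathcal V$, let
$$G(v)=\{v'\in\mathcal A:\ v_i'=0\text{ whenever }v_i=0\}.$$
If $G=G(v)$ has dimension $d$, it is cut out of $\mathcal A$ by $k-d$ of the equations $v_i'=0$. Call a set $B$ of $d$ indices a *chart* of $G$ if the coordinate projection $G\to\mathbb R^B$ is bijective. In that case $v_i\ne0$ for all $i\in B$.

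Consider all triples $(G,B,c)$ such that, for some $v\in\mathcal V$, we have $G=G(v)$, $B$ is a chart of $G$, and $c$ is the magnitude pattern of $(v_i)_{i\in B}$. Their number is at most
$$K:=M\sum_{d=0}^k\binom N{k-d}\binom Nd=M\binom{2N}k.$$
To each triple attach the uniform distribution on the parallelepiped
$$\{v'\in G:\ |v_i'|\le2^{c_i+2}\text{ for all }i\in B\},$$
which is a point mass if $d=0$. Let $\mu$ be the average of these distributions.

*Step 2: the prior has mass near every $v\in\mathcal V$.* Let $d=\dim G(v)$ and
$$\mathcal E=\Big\{v'\in G(v):\ \sum_{i:v_i\ne0}(v_i'/v_i-1)^2\le\sigma^2/4\Big\}.$$
We show that
$$\mu(\mathcal E)\ge\frac1K\Big(\frac{\sigma}{8\sqrt k}\Big)^k.\tag{4}$$
This is immediate for $d=0$. Otherwise, parametrize $G(v)$ by $\xi\in\mathbb R^d$ through
$$(v_i'/v_i-1)_{i:v_i\ne0}=O\xi,$$
where $O$ has orthonormal columns. The charts are exactly the sets $B$ of $d$ rows with $\det O_B\ne0$.

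In these coordinates, $\mathcal E$ is a ball of radius $\sigma/2$, so it contains a cube of volume $(\sigma/\sqrt d)^d$. Fix a chart $B$ and let $c_i=\lfloor\log_2|v_i|\rfloor$. The corresponding parallelepiped contains $\mathcal E$, since $|v_i'|\le\frac32|v_i|<2^{c_i+2}$ on $\mathcal E$. Its volume is
$$\frac1{|\det O_B|}\prod_{i\in B}\frac{2^{c_i+3}}{|v_i|}\le\frac{8^d}{|\det O_B|}.$$
Summing over all charts gives
$$\mu(\mathcal E)\ge\frac1K\Big(\frac\sigma{8\sqrt d}\Big)^d\sum_B|\det O_B|.$$
By Cauchy–Binet, $\sum_B(\det O_B)^2=1$. The last sum is therefore at least one, and (4) follows.

*Step 3: divergence.* For $t\ge1/2$, the inequality $\log t\le t-1$ gives
$$\begin{aligned}KL\big(\mathcal N(1,\sigma^2)\|\mathcal N(t,t^2\sigma^2)\big)&=\log t+\frac{1-t^2}{2t^2}+\frac{(t-1)^2}{2t^2\sigma^2}\\&\le(t-1)^2\Big(\frac{2t+1}{2t^2}+\frac1{2t^2\sigma^2}\Big)\le\frac{6(t-1)^2}{\sigma^2}.\end{aligned}$$
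Every $v'\in\mathcal E$ has the same signs as $v$, and nonpositive coordinates produce the output $0$ under both laws. Hence $KL(\nu_v\|\nu_{v'})\le3/2$ on $\mathcal E$.

Put $\bar\nu=\int\nu_{v'}\,\mu(\mathrm dv')$. As measures, $\bar\nu\ge\mu(\mathcal E)\int\nu_{v'}\,\mu(\mathrm dv'\mid\mathcal E)$. By convexity,
$$KL(\nu_v\|\bar\nu)\le-\log\mu(\mathcal E)+3/2.$$
Now apply (4) and (F2). ∎

### A.3 Proof of Theorem 3.1

Fix the weights. Write $\Lambda=\Lambda(P)$ and $\Pi=\prod_{\ell=1}^L(n_\ell+1)$. Since $P\ge1$, we have $\Lambda\ge1+\log_2\Pi\ge2$.

*Step 1: cutting at a narrowest layer.* Choose $r\in\{0,\dots,L\}$ with $n_r=k$. Put
$$s(x)=(s_1(x),\dots,s_r(x)),\qquad \tau(x)=(s_{r+1}(x),\dots,s_{L-1}(x)),$$
where either list may be empty. Let $v(x)=A_L(f_{L-1}(x))$ if $r<L$, and $v(x)=f_L(x)$ if $r=L$. In both cases $f=\mathrm{ReLU}(v)$ and $v(x)=a^{\tau(x)}(f_r(x))$, with affine maps $a^\tau:\mathbb R^k\to\mathbb R^N$.

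The list $\tau(x)$ is a function of $f_r(x)\in\mathbb R^k$. Applying (F1) layer by layer gives
$$H(\tau(X))\le\sum_{r<\ell<L}\log\binom{n_\ell}{\le k}.\tag{5}$$

For $s\in\prod_{\ell=1}^r\{0,1\}^{n_\ell}$, let $g_s$ be the affine map obtained from $f_r$ by replacing the ReLU in layer $\ell$ with element-wise multiplication by $s_\ell$. Let $u_{\tau,i}(s)\in\mathbb R^{n+1}$ be the coefficient vector of the affine function $x\mapsto a_i^\tau(g_s(x))$. Then $u_{\tau,i}$ has block degree at most one, and
$$v_i(x)=\big\langle u_{\tau(x),i}(s(x)),(1,x)\big\rangle.\tag{6}$$
Put $\Delta=\prod_{\ell=1}^r\binom{n_\ell}{\le k}$. By (F1), $\log_2(2\Delta)\le k\Lambda$. By (F1) and (5), both for $r<L$ and for $r=L$,
$$H(\tau(X))+\log\Delta+\log\binom{2N}k+k\log\frac1\sigma\le F+kL+k\log(2e).\tag{7}$$

*Step 2: values are rarely much smaller than coefficients.* By (6), $|v_i(x)|\le\|u_{\tau(x),i}(s(x))\|_1$ on the cube. Let $T(x)$ be the least integer $t\ge1$ such that
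$$|v_i(x)|\ge2^{-t}\|u_{\tau(x),i}(s(x))\|_1\quad\text{for all }i\text{ with }v_i(x)\ne0.$$
Suppose that $T(x)>t\ge1$. Take an index $i$ that violates this inequality, and write its coefficient vector as $u=(w_0,w)$. Then
$$\|u\|_1\le2\|w\|_1+|v_i(x)|\le2\|w\|_1+\tfrac12\|u\|_1.$$
So $\|u\|_1\le4n|w_j|$ for some $j\in\{1,\dots,n\}$, and
$$|w_0+\langle w,x\rangle|<4n2^{-t}|w_j|.\tag{8}$$

Fix $i$, $j$, and a line parallel to the $j$-th axis. By (F1) with $d=1$, the pair $(s,\tau)$ takes at most $\Pi$ values on this line. For each value, (8) confines $x_j$ to a set of length at most $8n2^{-t}$. Fubini's theorem and a union bound over $i$ and $j$ give
$$\mathbb P(T>t)\le8PNn^2\Pi\,2^{-t}\le2^{2\Lambda+3-t}.$$
Summing over $t$ yields $\mathbb E[T+1]\le2\Lambda+7\le6\Lambda$. The geometric distribution maximizes entropy for a given mean, so $H(T)\le1+\log(6\Lambda)$.

*Step 3: conditioning.* Condition on $\tau(X)=\tau$ and $T(X)=t$. Then $v(X)$ lies in the image of $a^\tau$, which has dimension at most $k$. If $v_i\ne0$, its magnitude $\lfloor\log_2|v_i|\rfloor$ is one of $t+1$ integers determined by $\lfloor\log_2\|u_{\tau,i}\|_1\rfloor$. By Theorem 4.1, any set of at most $k$ coordinates therefore has at most
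$$M_t=\Delta\,(16k\Lambda)^k\,(t+1)^k$$
magnitude patterns on this event.

By the chain rule,
$$I(X;Z)\le H(\tau)+H(T)+I(v(X);Z\mid\tau,T).$$
Apply Proposition 4.2 to each conditional law, and bound $\mathbb E\log(T+1)\le\log(6\Lambda)$ by Jensen's inequality. Together with (7), this gives
$$\begin{aligned}I(X;Z)-F-kL&\le k\log\big(2e\cdot16k\Lambda\cdot6\Lambda\cdot8\sqrt k\big)+\log(6\Lambda)+\tfrac52\\&\le k\log\big(9216\,e^{7/2}k^{3/2}\Lambda^3\big)\le3k\log(70k\Lambda).\end{aligned}$$
The right-hand side does not depend on the weights. ∎

### A.4 Proof of Theorem 3.2

Keep the definitions from Step 1 of Appendix A.3, now with $\Lambda=\Lambda(b)$. Regard the $nb$ binary digits of $x$ as an additional block. For fixed $\tau$, the right-hand side of (6) is a scalar function of block degree at most one in $s$ and these digits. Theorem 4.1 thus applies directly to the coordinates of $v$, with
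$$\Delta'=\Delta\binom{nb}{\le k},\qquad \log_2(2\Delta')\le1+k\Lambda\le2k\Lambda.$$
Condition on $\tau$ alone and apply Proposition 4.2 with $M=\Delta'(32k\Lambda)^k$. By (7) and (F1),
$$I(X;Z)\le F+kL+k\log\frac{enb}k+k\log\big(2e\cdot32k\Lambda\cdot8\sqrt k\big)+\frac32.$$
The last two terms sum to at most $3k\log(70k\Lambda)$. ∎

### A.5 Proof of Theorem 3.3

We process each of the first $m$ input coordinates by its own copy of one subnetwork. All unused neurons are set to zero.

*Step 1: the target map.* Put $Q_\ell=q_1\cdots q_\ell$ and $Q_0=1$. For an input coordinate $y_0\in[0,1)$, put $J_0=0$ and define
$$d_\ell=\lfloor q_\ell y_{\ell-1}\rfloor,\qquad y_\ell=q_\ell y_{\ell-1}-d_\ell,\qquad J_\ell=J_{\ell-1}+Q_{\ell-1}d_\ell.$$
Let $(\alpha_\ell,\beta_\ell)=2^{J_\ell}(y_\ell,1)$. The $q_L$ target outputs are
$$\mathrm{ReLU}(q_L\alpha_{L-1}-d\beta_{L-1}),\qquad d=0,\dots,q_L-1.\tag{9}$$
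If $y_L>0$, the last nonzero output has index $d_L$ and value $2^{J_{L-1}}y_L$.

*Step 2: realization by networks.* For $0<\ell<L$, we have $(\alpha_\ell,\beta_\ell)=\beta_{\ell-1}\Phi_\ell(y_{\ell-1})$, where
$$\Phi_\ell(y)=2^{Q_{\ell-1}d}\,(q_\ell y-d,\,1)\quad\text{on }[d/q_\ell,(d+1)/q_\ell).$$
For small $\eta>0$, make $\Phi_\ell$ continuous by affine interpolation on the intervals $(d/q_\ell-\eta,d/q_\ell)$, $0<d<q_\ell$. On $[0,1)$, the resulting function is a linear combination, with coefficients in $\mathbb R^2$, of the $2q_\ell$ functions $\mathrm{ReLU}(y-\theta)$ with
$$\theta\in\{-1,0\}\cup\{d/q_\ell-\eta,\ d/q_\ell:\ 0<d<q_\ell\}.$$
By positive homogeneity,
$$\beta_{\ell-1}\mathrm{ReLU}(y_{\ell-1}-\theta)=\mathrm{ReLU}(\alpha_{\ell-1}-\theta\beta_{\ell-1}).$$
Use the right-hand sides as the neurons of layer $\ell$, and absorb the linear combinations into the next affine map. Use (9) as layer $L$. The $m$ copies fit into the given widths.

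For each fixed input in $[0,1)^n$ and all sufficiently small $\eta$, no $y_{\ell-1}$ lies in an interpolation interval. The network then computes the target map exactly. Hence the joint laws of $(X,Z)$ converge to that of the target map as $\eta\to0$. By (F2), it suffices to prove the bound for the target map.

*Step 3: the noise.* We have $h(|D_1|)\le h(D_1)=\log(\sigma\sqrt{2\pi e})$. On $[-\frac12,\frac12]$, the density of $D_1$ is at most $2/\sqrt{2\pi e}<1/2$ for every $\sigma$. Therefore
$$-\mathbb E\log|D_1|\le\int_0^1\mathbb P(|D_1|<y)\frac{\mathrm dy}y\le\frac12+\log2.$$
It follows that
$$h(\log|D_1|)=h(|D_1|)-\mathbb E\log|D_1|\le\log(14\sigma).$$

*Step 4: the information.* For each copy, $Z$ almost surely reveals $d_L$ and the logarithm of the modulus of the last nonzero output. This logarithm equals $R+\varepsilon$, where $R=\log(2^{J_{L-1}}y_L)$. Across the copies, the variables $\varepsilon$ are independent, distributed as $\log|D_1|$, and independent of $X$.

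If $y_0$ is uniform, then $d_L$, $J_{L-1}$ and $y_L$ are independent and uniform on $\{0,\dots,q_L-1\}$, $\{0,\dots,Q_{L-1}-1\}$ and $[0,1)$, respectively. With respect to the product of counting and Lebesgue measure, the density of $(d_L,R)$ at $(d,z)$ is then at most
$$\frac1{Q_L}\sum_{J:\,2^J>e^z}2^{-J}e^z\le\frac2{Q_L}.$$
The actual law of $X$ is at most $P$ times the uniform law. The $m$ pairs $(d_L,R)$ therefore have joint density at most $P(2/Q_L)^m$, and adding independent noise preserves this bound.

Let $U$ collect the $m$ pairs $(d_L,R+\varepsilon)$. Then
$$I(X;Z)\ge I(X;U)=\mathbb E\log\frac{p(U\mid X)}{p(U)}\ge-m\log(14\sigma)+m\log\frac{Q_L}2-\log P,$$
which is the asserted bound. ∎

### A.6 Proof of Corollary 3.4

(a) The upper bound is Theorem 3.1. For the lower bound, take $m=k$ in Theorem 3.3. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, we have $q_\ell\ge n_\ell/(4k)$ for $\ell<L$ and $q_L\ge N/(2k)$. Substituting gives the claim.

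(b) The assumption on $L$ gives $\log(70k\Lambda(1))\le L$, so Theorem 3.1 yields $C\le F+4kL$.

For the lower bound, take $m=\lfloor k/4\rfloor\ge k/7$. Then $q_\ell\ge\max(2,n_\ell/k)$, and hence $\log q_\ell\ge\frac25\log(en_\ell/k)$. Since $L\ge10$, we also have $\frac12\sum_\ell\log q_\ell\ge\log28$. Theorem 3.3 now gives
$$C\ge\frac k7\Big(\frac15\sum_{\ell=1}^L\log\frac{en_\ell}k+\log\frac1\sigma\Big)\ge\frac{F+kL}{35}.\qquad∎$$

### A.7 Proof of Proposition 5.1

Follow Appendix A.3 with $r=L$, so that $\tau$ is empty. All entries of $u_{\tau,i}(s)$ are multiples of $2^{-wL}$. Induction over the layers gives
$$\|u_{\tau,i}(s)\|_1\le2^{wL}\prod_{\ell=0}^{L-1}(n_\ell+1)\le2^{wL+\Lambda}.$$
Each $u_{\tau,i}$ thus takes at most $2wL+\Lambda+1$ magnitudes. In Step 3 we may therefore use $M_t=(2wL+\Lambda+1)^N(t+1)^N$. With $\binom{2N}N\le4^N$, we obtain
$$I(X;Z)\le N\log\frac{2wL+\Lambda+1}{\sigma}+N\log\big(4\cdot6\Lambda\cdot8\sqrt N\big)+\log(6\Lambda)+\frac52.$$
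The last three terms sum to at most $3N\log(70N\Lambda)$. ∎
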